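# Forecasting the error of combined classifiers beyond the observed sample size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether $n$ observations reveal the error probability that a combined classifier will have when trained on $N=tn$ observations. For the unsmoothed combiner of $M$ base classifiers that are not retrained, the distribution-free minimax error of such a forecast is $(K^{1-1/t}/n)^{1/2}$ up to powers of $\log n$, where $K=\min(2^M,n)$. It tends to zero if and only if $\min(N,2^M)=o(n\log n)$. We also construct forecasts for every kernel rule with a nonincreasing kernel. When $N=o(n\log n)$, we do the same for combinations of a fixed number of retrained kernel, nearest neighbor or data-independent partition rules. These last two results need a covering condition on the feature space and include the probability of a near tie as an error term. Neither restriction can be dropped.

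*Keywords:* Combined classifier, kernel, Hamming distance, learning curve, minimax rate.

## 1 Introduction

This article is about deciding how much data is needed before it pays to combine classifiers. Mojirsheibani and Kong (2016) combine $M$ classifiers by kernel smoothing in the Hamming distance between their votes, and show that the result is asymptotically as good as the best combiner. They close by asking at which sample sizes the combination overtakes its constituents. They regard a precise general guideline as out of reach, and offer a conservative size of order $e^M$.

The answer depends on the unknown distribution, so we try to estimate it from a pilot sample. This means forecasting error probabilities at sample sizes that have not been observed. In practice this is usually done by fitting a parametric learning curve; see Viering and Loog (2023). The classical distribution-free theory, as in Rogers and Wagner (1978) and Devroye and Wagner (1979), concerns the error at the current sample size.

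The closest earlier results are about discrete distributions. The method of Good and Toulmin (1956) predicts the number of new species in a larger sample. Orlitsky et al. (2016) and Valiant and Valiant (2016) extended its range to order $n\log n$, and Polyanskiy and Wu (2019) found the rate $n^{-\min(1/t,1/2)}$, up to logarithms, using complex analysis. Valiant and Valiant (2011) and Jiao et al. (2018) showed that the $L_1$ distance, and hence the Bayes error, on $S$ points can be estimated when $S=o(n\log n)$. Several populations, metric spaces and set-valued observations are considered by Raghunathan et al. (2017), Maurer (2022) and Eriksson (2026), respectively. Zheng et al. (2018) extrapolate in the number of classes. Recent work also treats majority votes over repeated answers (Liu, 2026; arXiv:2612.48663) and the continuation of ridge regression curves (arXiv:2612.50236).

For the unsmoothed combiner, we find the minimax forecasting rate for all $n$, $N$ and $M$, up to logarithms. It interpolates between error estimation at $N=n$ and Bayes error estimation at $N=\infty$. We then treat kernel rules, whose overlapping neighborhoods prevent a decomposition into independent cells. Finally, we allow local base classifiers to be retrained on the larger sample. The last two steps are subject to the restrictions stated in the abstract.

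Section 2.1 describes the forecasts and states Theorems 1–3. Section 2.2 shows by examples why their restrictions are needed. The proofs are in Section 3.

## 2 The proposed forecasts

### 2.1 Methodology

Let $Z=(X,Y)$ have law $P$, where $Y\in\{0,1\}$. Let $\mu$ be the law of $X$, and put $\varepsilon=2Y-1$. Take a pseudometric $d$, a nonincreasing kernel $\mathcal K\ge0$ and a bandwidth $h$; these may depend on $N$ but not on the data. Put $w(x,x')=\mathcal K(d(x,x')/h)$, or $w=I\{d=0\}$ if $h=0$. The *kernel score* based on $N$ iid observations is
$$r_N(x)=\frac{\sum_{i\le N}\varepsilon_i\,w(x,X_i)}{\sum_{i\le N}w(x,X_i)},\qquad 0/0:=0 .$$
The classifier $I\{r_N>0\}$ has error probability
$$R_N=P\{Y=1\}-E\big[\varepsilon\, I\{r_N(X)>0\}\big]. \tag{1}$$

The kernel combined classifier is the case where $X$ is the vector in $\{0,1\}^M$ of votes of $M$ given classifiers and $d$ is the Hamming distance. For $h=0$ it takes a majority vote within each cell $v\in\{0,1\}^M$, as in Balakrishnan and Mojirsheibani (2015). This *unsmoothed combiner* minimizes the resubstitution error among all functions of the votes. It is therefore the rule of Mojirsheibani and Kong when the smallest minimizing bandwidth is selected.

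We observe a pilot sample of size $n\le N$. Throughout, $t=N/n$ and $L=\log n$, and $n$ exceeds an absolute constant. The letters $c,C$ denote positive constants, absolute unless stated otherwise. All maps are assumed jointly measurable.

Split the pilot into three parts: a sample $\Pi$ whose size is Poisson with mean $n'=n(1-3/L)$, and a *test* and a *screening* sample of size $n_2=\lfloor n/L\rfloor$ each. Put $\tau=N/n'$.

We will write a smoothed version of (1) as an integral of terms $\exp\{-N\int(1-z)\,dP\}$, where $z$ is a complex function of $Z$ with $|z|\le1$. The Good–Toulmin product $\prod_{\Pi}\{1-\tau(1-z(Z_i))\}$ is unbiased for such a term, but it can be exponentially large. We deform it by setting
$$q_s(z)=\frac{1-z}{1+s(1-z)},\qquad g_s(z)=1-\tau q_s(z),\qquad \operatorname{Re}s>-\tfrac12 .$$
Then $E\prod_\Pi g_s(z(Z_i))=\exp\{-N\int q_s(z)\,dP\}$, which is the desired term at $s=0$. Since $1/q_s=s+1/(1-z)$,
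$$2\operatorname{Re}q_s(z)=(1+2\operatorname{Re}s)\,|q_s(z)|^2+\frac{1-|z|^2}{|1+s(1-z)|^2}. \tag{2}$$
Thus the *expectation* has modulus at most one in the whole half-plane. On the line $\mathcal L=\{s:1+2\operatorname{Re}s=\tau\}$, the *product itself* has modulus at most one.

This gives an analytic function $G$ whose value at $0$ is wanted, and a good estimate $\hat G$ of $G$ on $\mathcal L$. Our forecast of $G(0)$ is
$$\hat g=\frac1{2\pi i}\int_{\mathcal L}\hat G(s)\,\frac{H^{2s/\tau}}{s(1+s)^{p+2}}\,ds, \tag{3}$$
where $H\ge1$ and the integer $p$ are specified in the proofs. For real $s\ge\tau-1$, the function $g_s$ generates a random number of copies of an observation. In this respect (3) resembles the simulation-extrapolation method of Cook and Stefanski (1994).

For the unsmoothed combiner, define
$$\mathcal E(n,N,M)=\inf_{\hat R}\sup_P E|\hat R-R_N| ,$$
where $\hat R$ is any estimate based on the pilot and $P$ is any law on $\{0,1\}^M\times\{0,1\}$.

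**Theorem 1** *Let $K=\min(2^M,n)$.*

*(i) For all $M\ge1$ and $N\ge n$,*
$$cL^{-4}\sqrt{K^{1-1/t}/n}\;\le\;\mathcal E(n,N,M)\;\le\;CL^{5}\sqrt{K^{1-1/t}/n}.$$

*(ii) Let $M$ and $N\ge n$ depend on $n$. Then $\mathcal E(n,N,M)\to0$ if and only if $\min(N,2^M)=o(n\log n)$.*

When $2^M\ge n$, the rate is $n^{-n/(2N)}$. Doubling the sample size already slows it to $n^{-1/4}$, whereas the species problem keeps the rate $n^{-1/2}$ up to that point.

For smoothed rules, write $\mu_d(x,x')=\mu\{x'':d(x,x'')\le d(x,x')\}$. We use a covering condition that goes back to Stone (1977).

**(A)** There is a $\kappa\ge1$ such that $\mu\{x:\mu_d(x,x')\le a\}\le\kappa a$ for every probability measure $\mu$, every $x'$ and every $a>0$.

In Euclidean space, (A) holds with $\kappa$ depending only on the dimension (Devroye et al., 1996, Lemma 11.1). It holds with $\kappa=1$ when $d(x,x')$ is the indicator that $x$ and $x'$ lie in different cells of a partition. For the Hamming distance on $\{0,1\}^M$, we show in Section 3 that one can take
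$$\kappa=6\sqrt M\,(5/4)^M. \tag{4}$$

**Theorem 2** *Assume (A). For every nonincreasing kernel, every $h\ge0$, $N\ge n$ and $\gamma\in(0,1/2]$, there is a forecast $\hat R$ such that, for all $P$,*
$$E|\hat R-R_N|\le P\{0<r_N(X)<\gamma\}+CL^4\Big(\frac{\kappa}{\gamma^2n}\Big)^{1/(2t)} .$$

No continuity or tail condition is placed on the kernel. Exact ties $r_N=0$ do not contribute to the first term. By (4), for fixed $t$ and $\gamma$ the second term vanishes even when $2^M$ is as large as $n^3$.

We now let the base classifiers learn from the larger sample too. The *$k$-NN score*, $k\le N$, is the sum of the signs $\varepsilon_i$ of the $k$ nearest observations, divided by $k$ and averaged over random tie-breaking. A *local score* is a mixture of kernel scores and $k$-NN scores whose pseudometrics all satisfy (A) with the same $\kappa$. The mixing law may depend on $N$ but not on the data. This class includes nearest neighbor rules with nonincreasing rank weights and forests of data-independent partitions.

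Given local scores $r_{N,1},\dots,r_{N,M}$ computed from the same $N$ observations, put $\hat\psi_{N,j}=I\{r_{N,j}>0\}$ and
$$p_N(v,y)=P\{\hat{\boldsymbol\psi}_N(X)=v,\,Y=y\},\qquad \operatorname{tie}(\gamma)=P\{0<r_{N,j}(X)<\gamma\text{ for some }j\}.$$
The table $p_N$ determines the error of every base classifier and every fixed combiner. In particular, the optimal combiner $\phi_N^*$ of Mojirsheibani and Kong has error $\sum_v\min_y p_N(v,y)$.

**Theorem 3** *Suppose $\kappa\le n^{1-\beta}$ for some $\beta>0$. Let $N\ge n$, $\gamma\in(0,1]$ and $e_n=C\gamma^{-1}(t/L)^{1/4}$. Here $C$ depends only on $M$ and $\beta$, and the following bounds hold for all $P$.*

*(i) Let $\Lambda(y,r)\in[0,1]$ satisfy $|\Lambda(y,r)-\Lambda(y,r')|\le\gamma^{-1}\sum_j|r_j-r_j'|$. Then $E\Lambda(Y,r_{N,1}(X),\dots,r_{N,M}(X))$ can be forecast with mean absolute error at most $e_n$.*

*(ii) There is a forecast $\hat p$ with $E\sum_{v,y}|\hat p(v,y)-p_N(v,y)|\le2\operatorname{tie}(\gamma)+e_n$.*

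*(iii) Combine $\hat\psi_{N,1},\dots,\hat\psi_{N,M}$ by a Hamming kernel rule on $\ell$ further observations, using any $h\ge0$ that minimizes the resubstitution error. Then $\sum_v\min_y\hat p(v,y)$ forecasts the error probability of this classifier with mean absolute error at most $6\operatorname{tie}(\gamma)+2e_n+C\ell^{-1/2}$.*

For fixed $M$, $\beta$ and $\gamma$, we have $e_n\to0$ whenever $N=o(n\log n)$. The proof of Theorem 1(ii) shows that this range cannot be enlarged for the class of problems in part (i).

### 2.2 Examples

**Example A.** [Near ties cannot be ignored.] Let $M=2$ and $w=I\{d\le1\}$. Give the vote vectors $00,01,11$ the labels $1,0,0$ and the masses $\frac13+a,\frac13-a,\frac13$, where $a=\pm N^{-1/2}$. The rule is correct at $01$ and $11$ with probability tending to one. At $00$ it compares the first two counts, so $R_N\to\frac13P\{\mathcal N(0,1)\le\mp\sqrt6\}$. The two pilot laws have bounded Kullback–Leibler divergence. Hence no forecast is uniformly consistent, for any $N\ge n$.

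**Example B.** [The covering constant cannot be ignored.] Let $M\ge C\log N$ be a multiple of 4. A random choice gives $10N$ vectors of weight $M/4$ whose mutual distances exceed $M/4$. Let $P_0$ be uniform on them, with label 1. Let $P_1$ be the mixture of $P_0$ with an atom of mass $1/N$ at the origin, labeled 0.

Use the Gaussian kernel with a sufficiently small $h>0$. Then $|r_N|\ge1/2$ always, so there are no near ties. Under $P_0$ we have $R_N=0$. Under $P_1$, a nonzero test vector is misclassified whenever the origin is in the training sample and the test vector is not, so $R_N\ge1/2$. The pilot laws are at total variation distance at most $1-(1-1/N)^n\le3/4$. Again no forecast is uniformly consistent.

**Example C.** [The exponent $1/(2t)$ is optimal on the real line.] With a window kernel and $n$ distant atoms, the kernel rule is the unsmoothed rule. Let $t\le L$ and $\gamma=L^{-6}$. The laws used for the lower bound in Theorem 1(i), with $K=n$, have $P\{0<r_N(X)<\gamma\}\le1/n$. On them, every forecast has worst-case error at least $cL^{-4}n^{-1/(2t)}$. This matches Theorem 2 up to logarithms.

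**Remarks.** The errors of $M$ given classifiers can be estimated simultaneously within $O(\sqrt{\log(2M)/n})$. Theorem 1(ii) therefore says exactly when a pilot can consistently estimate the gain from unsmoothed combination at size $N$. In particular, $n\gg2^M/M$ suffices for every $N\ge n$.

Base classifiers such as support vector machines, or forests with data-dependent splits, are covered only when they are not retrained. We have not optimized the logarithmic factors or the exponent $1/4$ in Theorem 3, and we have not tested the forecasts numerically.

## 3 Appendix

We treat $\Pi$ and the two auxiliary samples as independent and always available. By Chebyshev's inequality, the pilot is too short with probability at most $L^2/n$. Final forecasts are replaced by their real parts, truncated to $[0,1]$, so this event is absorbed in all our bounds.

Write $\omega=|1+s|$. For $\operatorname{Re}s\ge-1/2$ we have $\omega\ge\max(1/2,|s|)$. Let $\Pi_d(x,x')$ be the number of points of $\Pi$ within distance $d(x,x')$ of $x$.

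**Lemma 1** *Let $0<\delta\le1/4$, and let $G$ be a possibly random analytic function on $\operatorname{Re}s>-1/2$. Suppose that $|G(s)|\le B'\omega^p$ for $\operatorname{Re}s\ge\delta-1/2$, where $EB'\le B$, and that $E|\hat G(s)-G(s)|\le B\omega^p/(LH)$ on $\mathcal L$. Then (3) satisfies*
$$E|\hat g-G(0)|\le CBH^{-(1-2\delta)/\tau}.$$
*If $\delta=1/L$ and $H\le n$, this is at most $CBH^{-1/t}$.*

*Proof.* Since $\tau-1\ge3/L$, we have $\int_{\mathcal L}|ds|/(|s|\omega^2)\le CL$. Replacing $\hat G$ by $G$ in (3) therefore costs at most $CBH^{-1}H^{(\tau-1)/\tau}=CBH^{-1/\tau}$ in expectation. Now move the contour to $\operatorname{Re}s=\delta-1/2$. The residue at $0$ is $G(0)$, and the new integral is at most $CB'H^{-(1-2\delta)/\tau}$. For the last claim, use $(1-2/L)/\tau\ge(1-5/L)/t$. $\square$

**Lemma 2** *Let $|F(x,y;\Pi)|\le A$. Suppose that adding an observation $(x',y')$ to $\Pi$ changes $F$ by at most $A\int\{1+\Pi_d(x,x')\}^{-1}\,dQ$, where $Q$ is a probability law on pseudometrics $d$ satisfying (A). Then the average of $F(X_j,Y_j;\Pi)$ over the test sample has standard deviation at most $CAL\sqrt{\kappa/n}$.*

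*Proof.* Given $\Pi$, the variance is at most $A^2/n_2$. It remains to treat $\int F(z;\Pi)P(dz)$. A Poisson variable $W$ with mean $n'a$ satisfies $\|(1+W)^{-1}\|_2\le\varphi(a):=\min\{1,2/(n'a)\}$. Put
$$J(x')=\iint\varphi(\mu_d(x,x'))\,\mu(dx)\,dQ .$$
The Poincaré inequality for Poisson processes (Last and Penrose, 2018, Theorem 18.7) bounds a variance by the mean squared effect of adding a point, integrated against the intensity. With Minkowski's inequality it gives the bound $n'A^2\int J^2\,d\mu$.

Assumption (A) yields $\sup J\le\int_0^1\min\{1,2\kappa/(n'u)\}\,du\le C\kappa L/n$. For fixed $x$ we always have $\mu\{x':\mu_d(x,x')\le a\}\le a$, so likewise $\int J\,d\mu\le CL/n$. $\square$

**Lemma 3** *Let $0<\gamma\le1/2$. There is a $(C/\gamma)$-Lipschitz function $f:[-1,1]\to[0,1]$, equal to $0$ on $[-1,0]$ and to $1$ on $[\gamma,1]$, with the following properties for every kernel score and every $x$.*

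*(a) There is an analytic function $G(s,x)$ on $\operatorname{Re}s>-1/2$ with $G(0,x)=Ef(r_{N'}(x))$, where $N'$ is an independent Poisson$(N)$ variable. For $0<\delta\le1/4$ and $\operatorname{Re}s\ge\delta-1/2$,*
$$|G(s,x)|\le C\delta^{-2}\omega^4\log^2(1/\gamma).$$

*(b) For $s\in\mathcal L$, there is an unbiased estimate $F_s(x;\Pi)$ of $G(s,x)$ that uses only the points of positive weight. It satisfies $|F_s|\le C\omega^4\log^2(1/\gamma)$. Adding a point at $x'$ changes it by at most $C\gamma^{-1}\omega^8/\{1+\Pi_d(x,x')\}$.*

*Proof. Step 1: a Fourier representation.* Choose a smooth $\chi\ge0$ supported in $[1,2]$ with $\int\chi(a)\,da/a=1$. Choose a smooth nondecreasing $T_0$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
$$T(u)=T_0(u/\gamma)-T_0(u-2),\qquad f(r)=\int\chi(a)T(ar)\,\frac{da}a .$$
Then $f$ has the stated shape. Write $e^a\chi(a)T(u)=\iint e^{-i\xi a-i\zeta u}m(\xi,\zeta)\,d\xi\,d\zeta$. Evaluation at the origin gives $\iint m=0$, and integration by parts gives
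$$|m|\le C(1+|\xi|)^{-3}(1+|\zeta|)^{-1}(1+\gamma|\zeta|)^{-2}.$$
With $b=1+|\xi|+|\zeta|$, it follows that
$$\iint|m|\log b\le C\log^2(1/\gamma),\qquad\iint|m|\,b\le C/\gamma. \tag{5}$$

For an observation with weight $w$ and sign $\varepsilon$, and for $\theta>0$, let
$$z=e^{-\theta w(1+i\xi+i\zeta\varepsilon)},\qquad z^0=|z|=e^{-\theta w}.$$
For any sample, $\iint(\prod z_i-\prod z_i^0)\,m=\chi(\theta\sum w_i)\,T(\theta\sum\varepsilon_iw_i)$. The integral of this nonnegative quantity against $d\theta/\theta$ is $f(r)$, where $r$ is the score of the sample. This remains true when all weights vanish.

Accordingly, define $G(s,x)$ and $F_s(x;\Pi)$ by integrating, against $m\,d\xi\,d\zeta\,d\theta/\theta$, the respective functions
$$\bar D=e^{-N\int q_s(z)dP}-e^{-N\int q_s(z^0)dP},\qquad D=\prod_\Pi g_s(z_i)-\prod_\Pi g_s(z_i^0).$$
We have $ED=\bar D$. Step 2 proves absolute convergence, locally uniformly in $s$ for $\bar D$. Analyticity, unbiasedness and the formula for $G(0,x)$ follow.

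*Step 2: size.* Let $\alpha=1/(8\omega^2)\le1/2$. For $|z|\le1$,
$$\frac{1+2\operatorname{Re}s}{2\omega}\le|1+s|-|s|\le|1+s(1-z)|\le2\omega .$$
Together with (2), this gives
$$\begin{aligned}
\operatorname{Re}q_s(z)&\ge\alpha(1-|z|), & |q_s'(z)|&\le\omega^2/\delta^2 &&(\operatorname{Re}s\ge\delta-\tfrac12),\\
|g_s(z)|&\le e^{-\alpha(1-|z|)}, & |g_s'(z)|&\le4\omega^2 &&(s\in\mathcal L).
\end{aligned}$$

For $\bar D$, take $\nu=NP$ and $A=\omega^2/\delta^2$. For $D$, take $\nu$ to be the counting measure of $\Pi$ and $A=4\omega^2$. In both cases put
$$U(\theta)=\int(1-e^{-\theta w})\,d\nu,\qquad\Delta=U(b\theta)-U(\theta).$$
The inequality $\min(2,u)\le3(1-e^{-u})$ gives $\int|z-z^0|\,d\nu\le3\Delta$. Apply the mean value inequality to $\bar D$ and telescope the products in $D$. Each is then bounded in modulus by
$$e^{-\alpha U(\theta)}\min(2,6A\Delta)\le\frac{18A}{\alpha}\big(e^{-\alpha U(\theta)}-e^{-\alpha U(b\theta)}\big).$$
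By Frullani's formula, the integral of the last bracket against $d\theta/\theta$ is at most $\log b$. Both size bounds now follow from (5).

*Step 3: adding a point.* Let the new point have weight $w>0$, and take $U$ and $A$ as for $D$. The change in $D$ is
$$D\,\{g_s(z^0)-1\}+\{g_s(z)-g_s(z^0)\}\prod_\Pi g_s(z_i).$$
Since $|z-z^0|\le b\theta we^{-\theta w}$, telescoping also gives $|D|\le2Ab\theta U'e^{-\alpha U}$. The modulus of the change, integrated against $d\theta/\theta$, is therefore at most
$$2A^2b\int_0^\infty U'e^{-\alpha U}(1-e^{-\theta w})\,d\theta+Ab\,I_0\le\frac{3A^2b}\alpha I_0,\qquad I_0=\int_0^\infty we^{-\theta w}e^{-\alpha U}d\theta,$$
where we integrated by parts. The $k=\Pi_d(x,x')$ points at least as close as the new one have weight at least $w$. Hence $U\ge k(1-e^{-\theta w})$, and $I_0\le\int_0^1e^{-\alpha ku}du\le2/\{\alpha(1+k)\}$. Apply (5) once more. $\square$

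### PROOF OF THEOREM 1

For a cell $v$, put $p_v=P\{X=v\}$ and $\rho_v=E[\varepsilon\mid X=v]$. Let $\pi_v(j)$ be the probability that the sum of the signs in $v$ is positive in a sample of size $j$. Then $R_N=P\{Y=1\}-\sum_vp_v\rho_v\pi_v(N)$. Chernoff's bound gives
$$|\pi_v(j)-I\{\rho_v>0\}|\le e^{-jp_v\rho_v^2/2}. \tag{6}$$

*Part (i), upper bound.* As in Jiao et al. (2018), we first separate the easy cells. Let $k_v$ and $D_v$ be the count and the sum of signs in cell $v$ of the screening sample. Call $v$ *clear* if $|D_v|>30\sqrt{(k_v+L)L}$, and let $\mathcal U$ be the set of the other cells.

Fix $v$. By Bernstein's inequality, with probability at least $1-4/n$ both $|k_v-n_2p_v|$ and $|D_v-n_2p_v\rho_v|$ are at most $3\sqrt{(n_2p_v+L)L}$. On this event, $(k_v+L)/(n_2p_v+L)\in[1/36,4]$. Consequently:

- if $v$ is clear, then $D_v\rho_v>0$ and $n_2p_v\rho_v^2\ge4L$;
- if $v\in\mathcal U$, then $p_v\rho_v^2\le CL/n_2$.

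By (6), the test average of $\varepsilon I\{X\text{ is clear},\,D_X>0\}$ estimates the contribution of the clear cells with mean error at most $n_2^{-1/2}+5/n$. We estimate $P\{Y=1\}$ by its sample mean. For the remaining cells, $\sum_v\sqrt{p_v}\le2^{M/2}$ and $\sum_vp_v=1$ give
$$E\sum_{\mathcal U}p_v|\rho_v|\le CL\sqrt{K/n},\qquad E\sum_{\mathcal U}p_v^2\rho_v^2\le CL^2/n. \tag{7}$$
If $t>L$, estimate their contribution by zero. This suffices because $K^{1/t}\le e$.

If $t\le L$, use Lemma 3 with $h=0$, $\gamma=1/(2N)$ and $\delta=1/L$. Let $G(s)=\sum_{\mathcal U}p_v\rho_vG(s,v)$, and let $\hat G(s)$ be the test average of $\varepsilon I\{X\in\mathcal U\}F_s(X;\Pi)$. The variables $F_s(v;\Pi)$ are independent across cells, so (7) gives $E|\hat G-G|\le CL^3\omega^4/\sqrt n$. Lemma 1 applies with $p=4$, $H=\sqrt K$ and $B=CL^5\sqrt{K/n}$. It estimates $G(0)$ with the claimed error.

It remains to remove the Poisson sample size. We have $f(r_{N'})=I\{r_{N'}>0\}$ unless $N'>2N$, which has probability at most $1/N$. Given $k$ points in cell $v$, their signs sum to $0$ or $1$ with probability at most $C(k+1)^{-1/2}(1-\rho_v^2)^{\lfloor k/2\rfloor}$. Multiplied by $|\rho_v|$, this is at most $C/(k+1)$. The mean of $1/(k+1)$ in a sample of size $j$ is at most $1/\{(j+1)p_v\}$. A new point can change the decision only if it falls in $v$ and the sum is $0$ or $1$. Therefore
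$$\sum_vp_v|\rho_v|\,|\pi_v(j+1)-\pi_v(j)|\le C/(j+1).$$
Hence $G(0)$ is within $C/\sqrt N$ of $\sum_{\mathcal U}p_v\rho_v\pi_v(N)$.

*Part (i), lower bound.* Consider a single cell with $P\{Y=1\}$ equal to $1/4$ or $1/4+n^{-1/2}$. The two-point method gives $\mathcal E\ge cn^{-1/2}$. This suffices if $K<L^4$. Otherwise put
$$J=\lfloor K/L^4\rfloor,\qquad\lambda=n/J\ge L^4,\qquad a=\lambda/L,\qquad\xi^2=\lambda(\log J+10)/4 .$$

Let $X$ be uniform on $J$ cells. Draw the probabilities $\eta_v=(1+\rho_v)/2$ independently from one of two priors, whose densities with respect to Beta$(a,a)$ are
$$1\pm\tfrac12\Big\{\cos\Big(\xi\log\frac\eta{1-\eta}\Big)-B_0\Big\}.$$
Here $B_0$ is the mean of the cosine under Beta$(a,a)$.

The product formula for the gamma function gives $|\Gamma(x+i\xi)/\Gamma(x)|^2=e^{-\Phi(x)}$, where
$$\Phi(x)=\sum_{k\ge0}\log\Big(1+\frac{\xi^2}{(x+k)^2}\Big),\qquad\frac{\xi^2}x-\frac{\xi^4}{x^3}\le\Phi(x)\le\frac{\xi^2}x+\frac{\xi^2}{x^2}.$$
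The function $\Phi$ is decreasing and convex. Also $\Phi(x)=\xi^2/x+o(1)$ uniformly for $x\ge\lambda/4$, and $B_0=e^{-\Phi(a)}\le1/n$. Under Beta$(x,y)$, the mean of $(\eta/(1-\eta))^{i\xi}$ is $\Gamma(x+i\xi)\Gamma(y-i\xi)/\{\Gamma(x)\Gamma(y)\}$. By convexity, its modulus is at most $e^{-\Phi((x+y)/2)}$.

We first show that the pilot cannot distinguish the priors. Condition on its covariates. With probability $1-o(1)$, every cell count $m$ is at most $\lambda(1+1/L)$. Relative to the Beta mixture, the labels in such a cell have likelihood ratios $1\pm u$, where
$$u^2\le e^{-2\Phi(a+m/2)}\le e^{-6}/J .$$
The squared Hellinger distance for the cell is thus at most $2e^{-6}/J$. The cells are conditionally independent, so the two pilot laws are at total variation distance at most $0.1$.

Next we compare the risks. Let $c_k=\binom{2k}k4^{-k}$, and let $S_m$ be a sum of $m$ iid signs with mean $\rho$. The mean of $\operatorname{sign}S_m$ changes by $\rho P\{S_{2k}=0\}$ from $m=2k$ to $2k+1$, and does not change at the next step. Hence
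$$E\operatorname{sign}S_m=\rho\sum_{k<\lceil m/2\rceil}c_k(1-\rho^2)^k .$$
Let $m$ now be Binomial$(N,1/J)$. Let $T$ be an independent integer variable with $P\{T>k\}=c_k$, and put $W=\min(T,\lceil m/2\rceil)$. By the last display, the error in a cell is $\frac12E(1-\rho^2)^W$ plus a tie term. The tie term is odd in $\rho$, so it has mean zero under both priors. The prior means of $R_N$ therefore differ by some $\Delta\ge\frac12(EB_W-B_0)$, where
$$B_k=e^{-\Phi(a+k)}\prod_{i<k}\frac{a+i}{a+i+1/2}\ge c\,e^{-\Phi(a+k)}\sqrt{\frac a{a+k}}$$
is the Beta$(a,a)$ mean of $(1-\rho^2)^k$ times the cosine. In particular, every $B_k$ is positive.

Put $k_0=\lfloor\min(t,L)\lambda(1-1/L)/2\rfloor$. Then
$$P\{k_0\le W\le2k_0\}\ge\tfrac12(c_{k_0}-c_{2k_0})\ge c/\sqrt{k_0},\qquad\Phi(k_0)\le\frac{\log J}{2t}+C .$$
It follows that
$$\Delta\ge c\,\frac{\sqrt a}{k_0}J^{-1/(2t)}-\frac1n\ge cL^{-3/2}\sqrt{J^{1-1/t}/n}.$$

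The error in a cell is within $|\rho|/2$ of $1/2$. So the variance of $R_N$ under either prior is at most $1/(aJ)=L/n$. If $\Delta\ge12\sqrt{L/n}$, Chebyshev's inequality and the two-prior method (Tsybakov, 2009, Section 2.7.4) give $\mathcal E\ge c\Delta$. Otherwise $\mathcal E\ge cn^{-1/2}\ge c\Delta/\sqrt L$. Since $J\ge K/(2L^4)$, the bound follows.

*Part (ii), sufficiency.* We use Theorem 3(i), whose proof below does not depend on Theorem 1. Apply it to one score, with the discrete metric, $\kappa=1$ and $\Lambda(y,r)=|y-\min(1,r_+/\gamma)|$. A score in $(0,\gamma)$ requires more than $1/\gamma$ points in the cell. Therefore
$$|R_N-E\Lambda|\le E\big[|\rho_X|\,I\{0<r_N(X)<\gamma\}\big]\le\gamma+\sqrt\gamma .$$
Letting $\gamma\to0$ slowly proves consistency for $N=o(nL)$, uniformly in $M$.

In general, choose $N_0$ with $\max\{n,\min(N,2^M)\}\ll N_0\ll nL$. If $N>N_0$, use the forecast of $R_{N_0}$. By (6), both $R_N$ and $R_{N_0}$ are within $\sqrt{2^M/N_0}=o(1)$ of the error of the optimal combiner.

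*Part (ii), necessity.* We use the moment-matching method of Wu and Yang (2016). Suppose that $J:=\lceil c_*nL\rceil\le\min(N,2^M)$ along a subsequence, for some $c_*>0$. We may assume that $N/(2J)\to u_*\in[1/2,\infty]$. For $x\ge1$ and independent Poisson variables, put
$$e_u(x)=(x-1)P\{\mathrm{Poi}(ux)\le\mathrm{Poi}(u)\}\le(x-1)e^{-u(\sqrt x-1)^2},\qquad e_\infty=0 .$$
This bound shows that $e_u\to e_{u_*}$ uniformly as $u\to u_*$.

Let $g(x)=\{1+e_{u_*}(x)\}/x$, $A=c_*L^2$ and $k=\lceil10L\rceil$. Let $E_k$ be the error of best uniform approximation of $g$ on $[1,A]$ by polynomials of degree $k$. By duality, there are probability measures $\nu_\pm$ on $[1,A]$ with equal moments up to order $k$ and $\int g\,d(\nu_+-\nu_-)=2E_k$.

Draw $x_1,\dots,x_J$ independently from $x^{-1}\nu_\pm(dx)$, with the remaining probability placed at $0$. These variables have mean one. Give cell $v$ mass $x_v/(2J)$ with label 1 and mass $1/(2J)$ with label 0. The total mass tends to one in probability; let $P$ be the normalized law. Poisson approximation within each cell and Chebyshev's inequality give
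$$R_N=\frac1{2J}\sum_{v:\,x_v\ne0}\{1+e_{u_*}(x_v)\}+o_P(1)=\tfrac12\int g\,d\nu_\pm+o_P(1).$$

A Poisson sample with intensity $2n$ times the unnormalized measure contains a pilot of size $n$ with probability $1-o(1)$. Its number of ones in cell $v$ is a thinning of a Poisson$(L)$ variable, with retention probability $nx_v/(JL)\le1$. Given that this variable is at most $k$, the two mixture laws coincide. The total variation distance is therefore at most $JP\{\mathrm{Poi}(L)>k\}=o(1)$. Thus $\mathcal E\to0$ would force $E_k\to0$.

Suppose then that $E_k\to0$. The approximating polynomials are uniformly bounded on $[1,A]$, and $k/\sqrt A$ is bounded. Bernstein's inequality for the growth of a polynomial off an interval bounds them by $Ce^{C\sqrt{|z|}}$ in the complex plane, with $C$ depending on $c_*$. A subsequence converges to an entire function $F$ that obeys the same bound and equals $g$ on $[1,\infty)$.

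The function $y^2F(y^2)-1$ has exponential type and Gaussian decay on the real line. Its Fourier transform is entire, and is compactly supported by the Paley–Wiener theorem. So the function vanishes identically. But it equals $-1$ at $y=0$, a contradiction. $\square$

### PROOF OF THEOREM 2

We may assume $H:=\gamma\sqrt{n/\kappa}\ge1$, since otherwise the bound is trivial. Take $G(s)=E[\varepsilon G(s,X)]$ from Lemma 3, and let $\hat G(s)$ be the test average of $\varepsilon F_s(X;\Pi)$. Lemma 2 gives $E|\hat G-G|\le CL\omega^8/H$ on $\mathcal L$. Lemma 1, with $p=8$, $\delta=1/L$ and $B=CL^4$, then estimates $E[\varepsilon f(r_{N'}(X))]$ within $CL^4H^{-1/t}$.

For nested samples of sizes $i<i'$, the added points carry on average a fraction at most $(i'-i)/i'$ of the total weight. Hence
$$E|r_{i'}(x)-r_i(x)|\le2(i'-i)/i'. \tag{8}$$
Replacing $N'$ by $N$ thus costs at most $C/(\gamma\sqrt N)\le C/H$. Finally, $f(r)$ differs from $I\{r>0\}$ only for $0<r<\gamma$. Use (1), estimating $P\{Y=1\}$ by its sample mean. $\square$

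### PROOF OF THEOREM 3

*Part (i).* Put $j=\lfloor\{\beta L/(32Mt)\}^{1/2}\rfloor$ and $q=Mj^2$. The claim is trivial if $j=0$.

*Step 1: reduction to $q$ observations.* Fix the test point. From the mixing law of each score, draw $j$ independent components. For each component, run a *race* using fresh iid marks attached to the observations.

- For a kernel, order the points of positive weight by $E_i/w_i$, where the $E_i$ are standard exponential. Output the sign of the first, or $0$ if there is none. The conditional mean of the output is the kernel score.
- For $k$-NN, put $k'=\min(j,k)$ and keep each point with probability $k'/k$. Order the kept points by distance, breaking ties by uniform marks. Output the sum of the first $k'$ signs (or all of them, if there are fewer), divided by $k'$.

In the second case, compare the output with the sum of the kept signs among the $k$ nearest points, divided by $k'$. That quantity is within $j^{-1/2}$ in $L_2$ of the output. It is also within $j^{-1/2}$ of the $k$-NN score with the same tie-breaking. Hence the average of the $j$ outputs is within $3j^{-1/2}$ in $L_1$ of the local score.

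For a sample $\mathcal A$, let $F(\mathcal A)$ be $\Lambda$ evaluated at these $M$ averages. At sample size $N$, the mean of $F$ is within $3M/(\gamma\sqrt j)$ of the target. Moreover, $F$ depends only on the set $\Sigma(\mathcal A)$ of marked points that finish among the first $j$ in some race, and $|\Sigma(\mathcal A)|\le q$. By exchangeability, replacing $N$ by $N'$ changes the mean of $F$ by at most $q/\sqrt N$.

*Step 2: continuation.* We use the violator argument familiar from geometric sampling (Gärtner and Welzl, 2001). Say that a point $z\notin S$ *beats* $S$ if $z\in\Sigma(S\cup\{z\})$. For $S\subset\mathcal A$, we have $\Sigma(\mathcal A)=S$ exactly when $\Sigma(S)=S$ and no point of $\mathcal A\setminus S$ beats $S$. Let $b(S)$ be the number of points of $\Pi$ that beat $S$. For every complex $u$,
$$\sum_{\mathcal A\subset\Pi}F(\mathcal A)\,u^{|\mathcal A|}(1-u)^{|\Pi\setminus\mathcal A|}=\sum_{S\subset\Pi:\,\Sigma(S)=S}F(S)\,u^{|S|}(1-u)^{b(S)}. \tag{9}$$

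Let $V(S)$ be the probability that a fresh marked point beats $S$. By the multivariate Mecke formula (Last and Penrose, 2018, Theorem 4.4), the mean of (9) is
$$\sum_{i\le q}\frac{\zeta^i}{i!}E\big[F(S_i)\,I\{\Sigma(S_i)=S_i\}\,e^{-\zeta V(S_i)}\big],\qquad\zeta=n'u,$$
where $S_i$ is an iid marked sample of size $i$. For $\zeta>0$, this is the mean of $F$ at a Poisson$(\zeta)$ sample size. Comparing with $F\equiv1$ at $\operatorname{Re}\zeta$ bounds its modulus by $(|\zeta|/\operatorname{Re}\zeta)^q$ whenever $\operatorname{Re}\zeta>0$.

Take $u=\tau/(1+s)$, and let $F_s$ be (9) averaged over the components and marks. Its overall mean $G(s)$ is analytic and satisfies $|G(s)|\le(2\omega)^q$ for $\operatorname{Re}s>-1/2$. The value $G(0)$ is the mean of $F$ at sample size $N'$.

*Step 3: variance.* On $\mathcal L$ we have $|1-u|^2=1-\tau/\omega^2$. So $\alpha:=1-|1-u|$ satisfies $1\le|u|/\alpha\le2\omega$. By the right side of (9), its modulus is at most $(2\omega)^q$ times the mean of $|F|$ on an $\alpha$-thinning of $\Pi$. In particular, $|F_s|\le(2\omega)^q$.

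Adding a point $z$ at $x'$ changes (9) by $u$ times the same sum with $F(\mathcal A\cup\{z\})-F(\mathcal A)$ in place of $F$. This difference also depends on $\mathcal A$ only through $\Sigma(\mathcal A)$. It vanishes unless $z$ finishes among the first $j$ in some race.

Suppose $k$ points are at least as close as $z$. Moving them to $x'$ and deleting all others can only help $z$. By exchangeability, its chance in one race is at most $j/(1+k)$. Under $\alpha$-thinning, this has mean at most $j/[\alpha\{1+\Pi_d(x,x')\}]$. Summing over the $Mj$ races, we see that Lemma 2 applies with $A=q(2\omega)^{q+1}$.

Now use Lemma 1 with $p=q+1$, $\delta=1/4$, $H=n^{\beta/4}$ and $B=Cq2^q$. Since $\tau\le2t$ and $q\le\beta L/(32t)$, the error is at most
$$Cq2^qe^{-\beta L/(16t)}\le Ce^{-\beta L/(32t)}\le C(t/L)^{1/4}.$$
Together with Step 1, this proves (i).

*Part (ii).* Let $f(r)=\min(1,r_+/\gamma)$. Apply (i) to the $2^{M+1}$ functions
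$$\Lambda_{v,y}=I\{Y=y\}\prod_{i\le M}f(r_i)^{v_i}\{1-f(r_i)\}^{1-v_i},$$
and enlarge $C$. These functions sum to one. They equal the indicators that define $p_N$ unless some score lies in $(0,\gamma)$.

*Part (iii).* Let $\tilde p$ be the joint law of the votes and $Y$, given the $N$ training points. Because $h=0$ is allowed, the selected rule minimizes the empirical error over all functions of the votes. Its error probability is therefore within $2\sqrt{2^{M+1}/\ell}$ of $E\sum_v\min_y\tilde p(v,y)$.

Adding a point at $x'$ changes a kernel or $k$-NN score by at most $2/\{1+\Pi_d(x,x')\}$. The bound (8) also holds for $k$-NN scores, by exchangeability. Here a sample with fewer than $k$ points contributes all its signs, still divided by $k$. Apply the variance calculation of Lemma 2, at intensity $NP$, to each $\Lambda_{v,y}$. Then pass to sample size $N$ by (8). This gives
$$E\sum_{v,y}|\tilde p(v,y)-p_N(v,y)|\le4\operatorname{tie}(\gamma)+C\gamma^{-1}\sqrt{\kappa/N}\,\log N\le4\operatorname{tie}(\gamma)+e_n .$$
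The map $p\mapsto\sum_v\min_yp(v,y)$ is 1-Lipschitz in $\ell_1$, so (iii) follows from (ii). $\square$

### PROOF OF (4)

By symmetry take $x'=0$, and identify vectors with subsets of $\{1,\dots,M\}$. Let $\mathcal B=\{x:\mu_d(x,0)\le a\}$. Fix $j$, and put $i=\lceil j/2\rceil$. For a set $T$ of size $i$, the family $\{x\supset T:|x|=j\}$ has diameter at most $j$. If it meets $\mathcal B$, its mass is therefore at most $a$.

Each $x$ of weight $j$ lies in $\binom ji$ such families. Using $\binom{2i}i=2\binom{2i-1}i\ge4^i/(2\sqrt i)$ for $i\ge1$, we obtain
$$\mu(\mathcal B)\le a\sum_{j=0}^M\binom M{\lceil j/2\rceil}\Big/\binom j{\lceil j/2\rceil}\le6a\sqrt M\sum_{i=0}^M\binom Mi4^{-i}=6a\sqrt M\,(5/4)^M.\qquad\square$$
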